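# A sharp dimension threshold for the connectedness of minimal essential sets of mixed variational relation problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider Yang's space of mixed general variational relation problems on compact convex subsets $X,Y,Z$ of normed spaces, with all data subject to perturbation. We prove that every minimal essential set of every such problem is connected if and only if $\dim Z\ne1$, or $\dim Y=0$, or $\dim X\ge 2\dim Y+1$, where the last inequality is understood to hold whenever $\dim X=\infty$. For every other triple $X,Y,Z$ we construct a problem with a minimal essential set of exactly two points.

**MSC:** 49J53; 49J40

**Keywords:** variational relation problems; minimal essential sets; connectedness; general position

## 1 Introduction

Luc [1] proposed variational relation problems as a common framework for equilibrium problems and variational inclusions. Balaj and Lin [2] studied two types in which an auxiliary variable $z$ is quantified, existentially in one and universally in the other. Yang [3] combined them into a mixed problem with unknown $(x,y)\in X\times Y$, where $z$ ranges over a set $P(x,y)\subset Z$.

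The stability theory of these problems follows Kinoshita [4]. One glues two perturbations together to show that a minimal essential set of solutions is connected. For related work on games, coincidence points and variational relations, see [5–9]. In the mixed problem, gluing is obstructed by $P$: changing a relation near $z$ affects every $(x,y)$ with $z\in P(x,y)$. Yang [3, Theorem 4.1] obtained connectedness by holding $P$ fixed and assuming that its values are pairwise disjoint and cover $Z$.

We ask whether minimal essential sets are connected in Yang's full space, where $P$ is arbitrary and is perturbed along with the other data. They are connected for all problems on $X,Y,Z$ exactly when

$$\dim Z\neq1,\qquad\text{or}\qquad \dim Y=0,\qquad\text{or}\qquad \dim X\ge2\dim Y+1.\tag{D}$$

Here $\dim$ is the dimension of the affine hull, and the last inequality is understood to hold if $\dim X=\infty$. For example, connectedness fails when $X,Y,Z$ are segments, and still fails when $X$ is replaced by a square. It holds when $X$ is replaced by a cube, or $Z$ by a square.

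Disconnected minimal stable sets are familiar from the different perturbation model of Kohlberg and Mertens [10]. We know of no earlier dimensional criterion for their occurrence. Sections 3 and 4 prove that (D) is sufficient, and Section 5 proves that it is necessary.

## 2 The space of mixed variational relation problems

Throughout, $X,Y,Z$ are nonempty compact convex subsets of real normed spaces, $W=X\times Y$, and $w=(x,y)$. Products carry the maximum metric $d$, and topological notions are relative to these sets. We write $h$ for the Hausdorff distance and $D(P,P')=\sup_w h(P(w),P'(w))$. The closed $t$-neighborhood of a point or compact set $K$ in its ambient convex set is denoted by $[K]_t$. By convexity, it depends continuously on $(K,t)$.

A *constraint map* is a continuous map on $W$ with nonempty compact convex values in $X$ or in $Y$. A *parameter map* is a continuous map $W\rightrightarrows Z$ with nonempty compact values. Relations are identified with their graphs.

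Let $q=(S,T,P,R,Q)$, where $S:W\rightrightarrows X$ and $T:W\rightrightarrows Y$ are constraint maps, $P$ is a parameter map, and $R,Q\subset X\times Y\times Z$ are closed. The solution set $F(q)$ consists of the points $w$ such that $x\in S(w)$, $y\in T(w)$ and

$$\forall u\in S(w)\ \exists z\in P(w):\ (u,y,z)\in R,\qquad \forall v\in T(w)\ \forall z\in P(w):\ (x,v,z)\in Q.$$

As in the proof of [3, Theorem 2.1], put

$$A[P,R](w)=\{u\in X:(u,y,z)\notin R\text{ for all }z\in P(w)\},$$
$$B[P,Q](w)=\{v\in Y:(x,v,z)\notin Q\text{ for some }z\in P(w)\}.$$

We abbreviate these maps to $A_q,B_q$. They have open graphs, and they shrink when $R,Q$ grow.

Call $A:W\rightrightarrows X$ *admissible* if its graph is open and $x\notin\operatorname{co}A(w)$ for all $w$. Admissibility of $B:W\rightrightarrows Y$ is defined likewise. Let $\mathcal M$ be the set of all $q$ with $A_q$ and $B_q$ admissible. This restates the hypotheses of [3, Theorem 2.2], so $\mathcal M$ is the space of [3, Section 3]. Its metric is

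$$\rho(q,q')=D(S,S')+D(T,T')+D(P,P')+h(R,R')+h(Q,Q').$$

**Definition 2.1** ([3]) A nonempty closed set $E\subset F(q)$ is *essential* if each neighborhood of $E$ meets $F(q')$ for all $q'\in\mathcal M$ close enough to $q$. It is a *minimal essential set* if no proper subset is essential.

We have $F(q)=\Gamma(S,A_q)\cap\Delta(T,B_q)$, where

$$\Gamma(S,A)=\{w:x\in S(w),\ A(w)\cap S(w)=\emptyset\},\qquad \Delta(T,B)=\{w:y\in T(w),\ B(w)\cap T(w)=\emptyset\}.$$

These sets are compact when $A,B$ have open graphs. Thus $F(q)$ is the equilibrium set of an abstract economy in the sense of Shafer and Sonnenschein [11].

If $D(P,P')\le s$ and $t\ge0$, the triangle inequality gives

$$A[P,[R]_{s+t}]\subset A[P',[R]_t],\qquad B[P,[Q]_{s+t}]\subset B[P',[Q]_t].\tag{2.1}$$

For a fixed $q$, write $A^t=A[P,[R]_t]$ and $B^t=B[P,[Q]_t]$. By (2.1),

$$\rho(q,q')\le t\quad\Longrightarrow\quad A^t\subset A_{q'}\ \text{ and }\ B^t\subset B_{q'}.\tag{2.2}$$

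**Lemma 2.1** *Let $S$ be a constraint map, let $A$ have open graph, and let $U\supset\Gamma(S,A)$ be open. There are $\eta>0$ and a compact set $L\subset\operatorname{Gr}A$ such that $\Gamma(S',A')\subset U$ whenever $D(S,S')\le\eta$ and $L\subset\operatorname{Gr}A'$. The same holds for $\Delta$.*

*Proof* Each point of $W\setminus U$ has a compact neighborhood $V$ and a number $t>0$ with one of two properties. Either $d(x,S(w))>t$ on $V$, or there is $u$ such that $V\times[u]_{2t}\subset\operatorname{Gr}A$ and $d(u,S(w))\le t$ on $V$. Take a finite subcover. Let $\eta$ be the least $t$, and let $L$ be the union of the products that occur. □

## 3 Perturbation analysis

We first perturb $P$ so that its value at $w$ records the approximate position of $w$. Approximation by finite-valued maps is a known tool in hyperspace theory (see [12]). We need it with two additional properties.

**Lemma 3.1** *Let $\dim Z\ge1$, let $P$ be a parameter map, and let $\eta,\theta>0$. There are a parameter map $P'$ with $D(P,P')\le\eta$ and a finite set $M\subset Z$ such that:*

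(a) *if $d(w,w')\ge\theta$ and $z\in P(w)$, then some $b\in (M\cap P'(w))\setminus P'(w')$ satisfies $\|b-z\|\le\eta$;*

(b) *if $\dim Z\ge2$, each $P'(w)$ has a point that lies in no $P'(w')$ with $d(w,w')\ge\theta$.*

*Proof* Put $r=\eta/5$ and take an $r$-net $a_1,\dots,a_I$ in $Z$. Choose continuous $\psi_i:W\to[0,1]$, equal to $1$ where $d(a_i,P(w))\le r$ and to $0$ where $d(a_i,P(w))\ge2r$. Choose continuous $\phi_1,\dots,\phi_J:W\to[0,1]$ with supports of diameter less than $\theta$ and with $\max_j\phi_j\equiv1$.

Let $N=I^2+IJ+1$. Let $M$ consist of distinct points $b_{ijk}\in[a_i]_r$, for $i\le I$, $j\le J$, $k\le N$, none of them in the net. Put $\chi_k(t)=\min\{1,\max\{0,Nt-k+1\}\}$. Let $P_i(w)$ consist of the points

$$a_i+\psi_i(w)(a_l-a_i)\quad(\|a_l-a_i\|\le3r),\qquad a_i+\chi_k\big(\psi_i(w)\phi_j(w)\big)(b_{ijk}-a_i)\quad(j\le J,\ k\le N),$$

and define

$$P'(w)=\bigcup\{P_i(w):d(a_i,P(w))\le2r\}.$$

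Since $a_i\in P_i(w)\subset[a_i]_{3r}$, we have $D(P,P')\le5r$. The graph of $P'$ is closed.

If $d(a_i,P(w))=2r$, then $P_i(w)=\{a_i\}$. In that case some $l$ has $\psi_l(w)=1$, $d(a_l,P(w))\le r$ and $\|a_l-a_i\|\le3r$, so $a_i\in P_l(w)$. The union is therefore unchanged if "$\le2r$" is replaced by "$<2r$". This shows that $P'$ is also lower semicontinuous.

(a) Choose $i,j$ with $\|a_i-z\|\le r$ and $\phi_j(w)=1$. All $N$ points $b_{ijk}$ lie in $P'(w)$, within $2r$ of $z$. At most one of the numbers $\chi_k(t)$ lies in $(0,1)$ for a given $t$. Hence at most $I^2+IJ$ points of $P'(w')$ arise from a coefficient in $(0,1)$. Since $\phi_j(w')=0$, each remaining point is a net point or some $b_{i'j'k'}$ with $j'\ne j$. Thus some $b_{ijk}$ is missing from $P'(w')$.

(b) If $\dim Z\ge2$, finitely many lines cannot cover a nonempty open subset of $Z$. Choose the points of $M$ successively, each off all lines through two points of the net or of $M$ already chosen. Then $b_{ijk}$ lies on none of the segments used above except its own. So $b_{ijk}\in P'(w')$ forces $\phi_j(w')>0$, and any point $b_{ijk}$ from (a) has the required property. □

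**Lemma 3.2** *Let $\dim Z\ge2$, $q\in\mathcal M$ and $\delta>0$. Let $B_0\supset B^\delta$ be admissible and let $L\subset\operatorname{Gr}B_0$ be compact. There are a parameter map $P_0$ with $D(P,P_0)\le\delta$ and a closed set $Q_0\subset[Q]_{2\delta}$ such that*

$$L\subset\operatorname{Gr}B[P_0,Q_0]\subset\operatorname{Gr}B_0.$$

*Proof* Choose $\theta>0$ so that the $\theta$-neighborhood of $L$ lies in $\operatorname{Gr}B_0$. Obtain $P_0$ from Lemma 3.1 with $\eta=\delta$. The set

$$E=\{(v,z): z\in P_0(w')\text{ and }v\notin B_0(w')\text{ for some }w'\in W\}$$

is compact. Put $Q_0=[Q]_{2\delta}\cap(X\times E)$.

Suppose that $z\in P_0(w)$ and $(x,v,z)\notin Q_0$. Either $v\in B^\delta(w)$ by (2.1), or $(v,z)\notin E$. In both cases $v\in B_0(w)$.

Conversely, let $(w,v)\in L$, and let $b\in P_0(w)$ be the point from Lemma 3.1(b). Every $w'$ with $b\in P_0(w')$ is within $\theta$ of $w$, so $v\in B_0(w')$. Hence $(v,b)\notin E$ and $v\in B[P_0,Q_0](w)$. □

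When $Z$ is a segment, Lemma 3.1(b) is unavailable. We use general position in $X$ instead, with the classical dimension count for embeddings.

**Lemma 3.3** *Let $\dim X\ge2\dim Y+1$. Let $S_0:W\rightrightarrows X$ be a constraint map, $A_0$ an admissible map, $L\subset\operatorname{Gr}A_0$ a compact set, and $\eta>0$. Let $K_1,K_2\subset W$ be disjoint compact sets. There are a constraint map $S_1$ with $D(S_0,S_1)\le\eta$ and an admissible $A_1$ with $L\subset\operatorname{Gr}A_1$ such that the two sets $\Gamma(S_1,A_1)\cap K_i$ have disjoint projections to $X$.*

*Proof* Take a continuous $\lambda:W\to[0,1]$, equal to $1$ on $K_1$ and to $0$ on $K_2$.

Suppose first that $\dim X=\infty$. A partition of unity gives a polytope $X_0\subset X$ and a continuous $\pi:X\to X_0$ with $\|\pi(u)-u\|\le\eta/2$. Choose $x_*\in X\setminus\operatorname{aff}X_0$. For small $t>0$, put $A_1=A_0$ and

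$$S_1(w)=(1-t\lambda(w))\operatorname{co}\pi(S_0(w))+t\lambda(w)x_*.$$

Then $D(S_0,S_1)\le\eta$. The values of $S_1$ on $K_1$ and $K_2$ lie in the disjoint sets $(1-t)X_0+tx_*$ and $X_0$, respectively.

Now let $m=\dim X<\infty$ and $n=\dim Y$. Identify the affine hulls with $\mathbb R^m$ and $\mathbb R^n$, with $0$ in the Euclidean interior of $X$. For each $w$, the section $L(w)$ has a compact convex hull that misses $x$. So some vector $g$ satisfies $\langle g,u-x\rangle>0$ for all $u\in L(w)$. Since $L$ is compact, the same vector works near $w$. A partition of unity yields a continuous $g:W\to\mathbb R^m$ with $\langle g(w),u-x\rangle>0$ on $L$.

Choose $t\in(0,1)$ so that $S_*=(1-t)S_0$ satisfies $D(S_0,S_*)\le\eta/2$. Let $f(w)$ be the Euclidean projection of $x+g(w)$ onto $S_*(w)$. This is a continuous function. For a continuous $e:W\to\mathbb R^m$, put

$$S_1(w)=S_*(w)+e(w),\qquad A_1(w)=\{u\in X:\langle g(w)+e(w),u-x\rangle>0\}.$$

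The map $A_1$ is admissible. If $e$ is uniformly small, then $S_1(w)\subset X$, $D(S_0,S_1)\le\eta$ and $L\subset\operatorname{Gr}A_1$. By the variational characterization of the projection,

$$w\in\Gamma(S_1,A_1)\iff x=f(w)+e(w).$$

Approximate $f(w)-x$ uniformly on $W$ by a polynomial map $\varphi$. Since $m+2n<2m$, the image of

$$(x,y_1,y_2)\mapsto(\varphi(x,y_1),\varphi(x,y_2))$$

has measure zero in $\mathbb R^{2m}$. Choose $(c_1,c_2)$ near $0$ outside this image, and take

$$e=\varphi-(f-x)-\lambda c_1-(1-\lambda)c_2.$$

Then $\varphi=c_i$ on $\Gamma(S_1,A_1)\cap K_i$, so the two projections are disjoint. □

The next lemma shows that the existential relation causes no obstruction, even when $Z$ is a segment.

**Lemma 3.4** *Let $\dim Z\ge1$, $q\in\mathcal M$, $\varepsilon>0$, and let $K\subset W$ be compact. Assume that*

(i) *the constraint maps $S_0,T_0$ and the parameter map $P_0$ are within $\varepsilon$ of $S,T,P$, respectively;*

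(ii) *$A_0\supset A^\varepsilon$ is admissible;*

(iii) *$Q_0\subset[Q]_\varepsilon$ is closed and $B[P_0,Q_0]$ is admissible;*

(iv) *$K\cap\Gamma(S_0,A_0)\cap\Delta(T_0,B[P_0,Q_0])=\emptyset$.*

*Then some $q'\in\mathcal M$ satisfies $\rho(q,q')\le11\varepsilon$ and $F(q')\cap K=\emptyset$.*

*Proof* Consider the following conditions on $w$:

1. $d(x,S_0(w))>\eta$ or $d(y,T_0(w))>\eta$;
2. $B[P_0,[Q_0]_{2\eta}](w)\cap T_0(w)\ne\emptyset$;
3. $A_0(w)\cap S_0(w)\ne\emptyset$.

They define open sets that grow as $\eta\downarrow0$. By (iv) and compactness, these sets cover $K$ for some $\eta\in(0,\varepsilon]$. Let $C$ be the compact set of points of $K$ where conditions 1 and 2 fail. Put

$$S'(w)=[S_0(w)]_\eta,\qquad T'(w)=[T_0(w)]_\eta,\qquad Q_1=[Q_0]_\eta.$$

The open set $G=\{(w,u):u\in A_0(w),\ d(u,S_0(w))<\eta\}$ has nonempty sections over $C$. By compactness there is $\theta>0$ such that each $w\in C$ has a nonempty open set $O(w)\subset X$ with

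$$\{w':d(w,w')<\theta\}\times O(w)\subset G.$$

Apply Lemma 3.1 to $P_0,\eta,\theta$ to obtain $P'$ and $M$. The set $E(w)=Z\setminus(M\setminus P'(w))$ is open and contains $P'(w)$. Hence finitely many open sets

$$V_j=\{w:d(w,w_j)<\theta,\ P'(w)\subset E(w_j)\},\qquad w_j\in C,$$

cover $C$. If $C\neq\emptyset$, admissibility of $A_0$ shows that $X$ is not a point, so $X$ has no isolated points. We can therefore choose pairwise disjoint nonempty open sets $O_j\subset O(w_j)$. Define

$$H=\bigcup_j O_j\times Y\times E(w_j),\qquad R_1=[R]_{3\varepsilon}\setminus H.$$

We claim that $A[P',R_1]\subset A_0$. Let $u\in A[P',R_1](w)$. If $u\in O_j$ and $d(w,w_j)<\theta$ for some $j$, then $(w,u)\in G$ and we are done.

Otherwise, each $z\in P_0(w)$ is within $\eta$ of some $b\in P'(w)$ with $(u,y,b)\notin H$. This is immediate if $u$ lies in no $O_j$. If $u\in O_j$, it follows from Lemma 3.1(a) for the pair $w,w_j$ and the disjointness of the sets $O_j$. Since $(u,y,b)\notin R_1$, we get $d((u,y,b),R)>3\varepsilon$. Every point of $P(w)$ is within $2\varepsilon$ of such a $b$, so $u\in A^\varepsilon(w)\subset A_0(w)$. This proves the claim.

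By (2.1),

$$B[P_0,[Q_0]_{2\eta}]\subset B[P',Q_1]\subset B[P_0,Q_0].$$

Obtain $R'$ and $Q'$ by adding finite $\varepsilon$-nets of $R$ and $Q$ to $R_1$ and $Q_1$. This deletes only finitely many points from each value of $A[P',R_1]$ and $B[P',Q_1]$. Thus $q'=(S',T',P',R',Q')$ belongs to $\mathcal M$, and

$$\rho(q,q')\le2\varepsilon+2\varepsilon+2\varepsilon+3\varepsilon+2\varepsilon=11\varepsilon.$$

Let $w\in K$. Under condition 1, $w$ violates a constraint of $q'$. Under condition 2, $Y$ is not a point and $B[P',Q_1](w)\cap T'(w)$ has nonempty interior, so it is infinite. Hence $B_{q'}(w)$ meets $T'(w)$. In the remaining case $w$ lies in some $V_j$, and the infinite set $O_j$ is contained in $A[P',R_1](w)\cap S'(w)$. Hence $A_{q'}(w)$ meets $S'(w)$. In all cases $w\notin F(q')$. □

## 4 Connectedness of minimal essential sets

**Theorem 4.1** *Assume* (D). *Let $K_1,K_2\subset W$ be disjoint compact sets, and let $\delta>0$. Suppose that $q,q^1,q^2\in\mathcal M$ satisfy $\rho(q,q^i)\le\delta$ and $F(q^i)\cap K_i=\emptyset$ for $i=1,2$. Then there is $q'\in\mathcal M$ with*

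$$\rho(q,q')\le33\delta,\qquad F(q')\cap(K_1\cup K_2)=\emptyset.$$

*Proof* Write $q^i=(S^i,T^i,P^i,R^i,Q^i)$ and $K=K_1\cup K_2$. Take disjoint open sets $U_i\supset K_i$ and a continuous $\lambda:W\to[0,1]$, equal to $1$ on $K_1$ and to $0$ on $K_2$. The constraint maps

$$S_0=\lambda S^1+(1-\lambda)S^2,\qquad T_0=\lambda T^1+(1-\lambda)T^2$$

are within $\delta$ of $S,T$.

Let $(A_0,B_0)$ equal $(A_{q^i},B_{q^i})$ on $U_i$ and $(A^\delta,B^\delta)$ elsewhere. By (2.2), these maps contain $A^\delta,B^\delta$ and have open graphs. They are admissible, and

$$K\cap\Gamma(S_0,A_0)\cap\Delta(T_0,B_0)=\emptyset.\tag{4.1}$$

*Case 1: $\dim Z=0$.* For any problem in $\mathcal M$, the set $A(x,y)$ is independent of $x$ and does not contain $x$. So it is empty, and likewise $B(x,y)$ is empty. Take $q'=(S_0,T_0,P,R,Q)$.

*Case 2: $\dim Z\ge1$ and $\dim Y=0$.* Every admissible $B$ is empty. Apply Lemma 3.4 with $P_0=P$, $Q_0=Q$ and $\varepsilon=\delta$.

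*Case 3: $\dim Z\ge2$.* Apply Lemma 2.1 to the neighborhood $W\setminus(K\cap\Gamma(S_0,A_0))$ of $\Delta(T_0,B_0)$, obtaining a compact set $L\subset\operatorname{Gr}B_0$. Lemma 3.2 then supplies $P_0,Q_0$ for which Lemma 3.4 applies with $\varepsilon=2\delta$.

*Case 4: $\dim Z=1$ and $\dim X\ge2\dim Y+1$.* Apply Lemma 2.1 to the neighborhood $W\setminus(K\cap\Delta(T_0,B_0))$ of $\Gamma(S_0,A_0)$, obtaining $L$ and $\eta\le\delta$. Add to $L$ the compact set

$$\Big\{(w,u):\min_{z\in P(w)}d((u,y,z),R)\ge2\delta\Big\}\subset\operatorname{Gr}A^\delta.$$

Lemma 3.3 gives a constraint map $S_1$ within $2\delta$ of $S$ and an admissible $A_1\supset A^{3\delta}$ such that

$$K\cap\Gamma(S_1,A_1)\cap\Delta(T_0,B_0)=\emptyset.\tag{4.2}$$

Moreover, the projections of the sets $\Gamma(S_1,A_1)\cap K_i$ have open neighborhoods $X_i\subset X$ with disjoint closures.

Choose a continuous $\mu:X\to[0,3]$, equal to $0$ on $X_1$ and to $3$ on $X_2$. With $\mu=\mu(x)$, put

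$$P_0(w)=\begin{cases}[P^1(w)]_{2\delta\mu},&0\le\mu\le1,\\ [P^1(w)]_{2\delta(2-\mu)}\cup[P^2(w)]_{2\delta(\mu-1)},&1\le\mu\le2,\\ [P^2(w)]_{2\delta(3-\mu)},&2\le\mu\le3.\end{cases}$$

The formulas agree at $\mu=1,2$ because $D(P^1,P^2)\le2\delta$. So $P_0$ is a parameter map, and $D(P,P_0)\le3\delta$. Define the closed set

$$Q_0=[Q]_{3\delta}\setminus\bigcup_{i=1}^2\{(x,v,z)\notin Q^i:x\in X_i\}.$$

Over $X_i$ we have $P_0=P^i$ and $Q_0=Q^i$, so $B[P_0,Q_0]=B_{q^i}$ there. Elsewhere $B[P_0,Q_0]\subset B_q$ by (2.1). Thus $B[P_0,Q_0]$ is admissible and agrees with $B_0$ on $K\cap\Gamma(S_1,A_1)$. By (4.2), Lemma 3.4 applies to $S_1,T_0,P_0,A_1,Q_0$ with $\varepsilon=3\delta$. □

**Theorem 4.2** *Under* (D), *every minimal essential set of every $q\in\mathcal M$ is connected.*

*Proof* Suppose that a minimal essential set is the union of disjoint nonempty compact sets $E_1,E_2$. Neither is essential. Hence they have disjoint compact neighborhoods $K_1,K_2$, each of which is missed by the solution sets of problems arbitrarily close to $q$. By Theorem 4.1 the same is true of $K_1\cup K_2$. This contradicts the essentiality of $E_1\cup E_2$. □

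**Remark 4.1** Essentiality here refers to all of $\mathcal M$, as in [3, Definitions 3.2 and 3.3]. The proof of [3, Theorem 4.1] works within the smaller class of perturbations that preserve $P$. Theorem 4.2 makes no assertion about that relative notion.

## 5 Existence of disconnected minimal essential sets

In this section (D) fails. Thus $\dim Z=1$, $\dim Y\ge1$, and $m=\dim X$ is finite with $m\le2\dim Y$. After passing to an equivalent metric, we may assume that $Z=[-6,6]$ and that $X$ is a Euclidean neighborhood of $0$ in $\mathbb R^m$.

We construct two solutions, each of which can be removed by changing $Q$ near $z=0$. Removing both would require two values $z_1,z_2$ with $z_1<z_2$ and $z_2<z_1$. We use the following standard results.

**Lemma 5.1** (i) ([13, Theorem 3.1‴]) *A lower semicontinuous map from a metric space to $\mathbb R^m$ with nonempty convex values has a continuous selection.* (ii) ([14, Corollary 17.55]) *A map from a nonempty compact convex subset of a normed space to itself, with closed graph and nonempty convex values, has a fixed point.*

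Let $Y_0\subset Y$ be a polytope with $2\dim Y_0\ge m$, and let $a_1\ne a_2$ lie in its relative interior. Write $\mathbb R^m=E_1\oplus E_2$ orthogonally, with $\dim E_i\le\dim Y_0$. Choose affine injections $\sigma_i:E_i\to\operatorname{aff}Y_0$ with $\sigma_i(0)=a_i$.

Small closed balls about $0$ in $E_1,E_2$ lie in $X$ and have disjoint images in $Y$. By Tietze's theorem, followed by projection onto $X$, there is a continuous $s:Y\to X$ with $s(\sigma_i(\xi))=\xi$ on these balls. For $\tau>0$, put

$$S(w)=\{s(y)\},\qquad T(w)=[y]_\tau,\qquad R=X\times Y\times Z,\qquad w_i=(0,a_i).\tag{5.1}$$

The next lemma shows that a perturbation removing both $w_1$ and $w_2$ must act on them at a common value of $x$.

**Lemma 5.2** *Let $q\in\mathcal M$ satisfy* (5.1). *Suppose that $\{w_1,w_2\}\subset F(q)$ is not essential. For every sufficiently small $\delta>0$, there are $q'\in\mathcal M$ with $\rho(q,q')\le\delta$, a point $x\in X$, and points $y_i,v_i\in Y$, $z_i\in Z$ such that, for $i=1,2$,*

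$$\|y_i-a_i\|\le\tau/2,\qquad\|v_i-a_i\|<2\tau,\qquad z_i\in P'(x,y_i),\qquad(x,v_i,z_i)\notin Q'.$$

*In particular, for every $y\in Y$,*

$$z_i\in P'(x,y)\quad\Longrightarrow\quad v_i\in B_{q'}(x,y).\tag{5.2}$$

*Proof* There is $\kappa\in(0,\tau/2]$ such that, for every $\delta>0$, some $q'$ with $\rho(q,q')\le\delta$ has no solution in $[w_1]_\kappa\cup[w_2]_\kappa$. Fix closed balls $\Xi_i\subset E_i$ about $0$, of positive radius, on which $s\circ\sigma_i$ is the identity, $\|\xi\|\le\kappa/2$ and $\|\sigma_i(\xi)-a_i\|\le\kappa/2$. Let $\delta<\kappa/2$ and take such a $q'$.

We use a device of Gale and Mas-Colell [15]. On the open set $\Omega=\{w:A_{q'}(w)\cap S'(w)\ne\emptyset\}$, the lower semicontinuous map $\operatorname{co}(A_{q'}\cap S')$ has a continuous selection $f$. Put $\Phi=\{f\}$ on $\Omega$ and $\Phi=S'$ elsewhere. Then $\Phi$ has closed graph and nonempty convex values. By admissibility, $x\in\Phi(w)$ implies $w\in\Gamma(S',A_{q'})$.

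On $\prod_{i=1}^2(X\times[a_i]_\kappa\times\Xi_i)$ consider the correspondence with components

$$x_i\mapsto\Phi(x_i,y_i),\qquad y_i\mapsto T'(x_i,y_i)\cap[\sigma_i(\xi_i)]_\delta,\qquad\xi_i\mapsto\{\Pi_i(\xi_i-x_i+x_{3-i})\},$$

where $\Pi_i$ is the Euclidean projection onto $\Xi_i$. The middle set lies in $[a_i]_\kappa$. It is nonempty because $\sigma_i(\xi_i)\in T(x_i,y_i)$. By Lemma 5.1(ii) there is a fixed point.

At a fixed point, $\|y_i-\sigma_i(\xi_i)\|\le\delta$ and $\|x_i-s(y_i)\|\le\delta$. By uniform continuity of $s$, the differences $x_i-\xi_i$ tend to $0$ uniformly as $\delta\to0$. Since $\xi_{3-i}\perp E_i$, the $E_i$-component of $\xi_i-x_i+x_{3-i}$ also tends to $0$. For small $\delta$ it therefore lies in $\Xi_i$, and so it equals $\xi_i$. Thus both components of $x_1-x_2$ vanish.

Put $x=x_1=x_2$. For small $\delta$ we have $\|x\|\le\kappa$, so $(x,y_i)\notin F(q')$. But $(x,y_i)\in\Gamma(S',A_{q'})$ and $y_i\in T'(x,y_i)$. Hence there is $v_i\in B_{q'}(x,y_i)\cap T'(x,y_i)$. It satisfies $\|v_i-a_i\|\le\delta+\tau+\kappa<2\tau$, and the definition of $B_{q'}$ supplies $z_i$. □

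**Theorem 5.1** *If* (D) *fails, some $q\in\mathcal M$ has a minimal essential set of exactly two points. The relation $R$ can be taken to hold identically, and each value of $P$ to have at most three points.*

*Proof* We use (5.1) and choose $P,Q$ so that $\{w_1,w_2\}$ is essential while neither singleton is.

**Case 1: $\dim Y=1$.** Take $Y_0=Y=[-6,6]$, $a_1=-2$, $a_2=2$ and $\tau=1/2$. Put $p(y)=\min\{1,\max\{0,3-2|y|\}\}$. Let $\beta$ be the odd function that interpolates linearly between the values

$$\beta(0)=0,\qquad\beta(1)=\beta(3)=4,\qquad\beta(4)=5,\qquad\beta(5)=\beta(6)=3.$$

Set $P(w)=\{p(y),\beta(y)\}$. Let $(x,v,z)\notin Q$ exactly when

$$(v>5\text{ and }z>3)\qquad\text{or}\qquad(v<-5\text{ and }z<-3).$$

Then $B_q(w)$ is $(5,6]$ for $3/4<y<5$, is $[-6,-5)$ for $-5<y<-3/4$, and is empty otherwise. Hence $q\in\mathcal M$ and $w_1,w_2\in F(q)$.

*Neither singleton is essential.* Choose a continuous $\omega:Y\to[0,1]$, equal to $0$ on $[1.9,2.1]$ and to $1$ outside $(1.8,2.2)$. For $0<\varepsilon<1$, replace $p$ by $p+\varepsilon\omega$, and delete from $Q$ the triples with $2.2<v<2.3$ and $|z|<\varepsilon$. The resulting data are within $2\varepsilon$ of $q$.

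The interval $(2.2,2.3)$ is added to $B(w)$ only if $1.8<y<2.2$ or $|y|<1/4$. In these cases all of $B(w)$ lies to the right of $y$, so admissibility is preserved. For $y\in[1.9,2.1]$ the interval lies in $B(w)\cap T(w)$. Thus the fixed neighborhood $X\times[1.9,2.1]$ of $w_2$ contains no solution. Reflecting $\omega$ and the interval gives the same conclusion for $w_1$.

*The pair is essential.* Otherwise, apply Lemma 5.2 with $\delta<1/4$. Then $v_1\in(-3,-1)$, $v_2\in(1,3)$, and $z_2$ is within $\delta$ of $0$ or $4$.

Suppose that $|z_2-4|\le\delta$. Then $d((x,6,z_2),Q)>\delta$, so $(x,6,z_2)\notin Q'$. By the intermediate value theorem, $\max P'(x,y)=z_2$ for some $y\in[4,5]$. Both $v_2$ and $6$ then belong to $B_{q'}(x,y)$, contrary to admissibility. Hence $|z_2|\le\delta$. The same argument with the minimum on $[-5,-4]$ gives $|z_1|\le\delta$.

For $1\le|y|\le3$, put $\pi(y)=\min(P'(x,y)\cap[-2,2])$. This function is within $\delta$ of $p$. It is continuous because $P'(x,y)$ avoids $\pm2$.

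For $y\in[1,3]$ we have $6\in B_{q'}(x,y)$ by (2.2), and $v_1<y<6$. By (5.2) and admissibility, $\pi(y)\ne z_1$. Since $\pi(1)>z_1$, we obtain $\pi>z_1$ on $[1,3]$. Therefore

$$z_2\ge\pi(y_2)>z_1.$$

On $[-3,-1]$, the same reasoning with $-6$ and $v_2$ gives $z_1\ge\pi(y_1)>z_2$, a contradiction.

**Case 2: $2\le\dim Y\le\infty$.** Take $Y_0$ of dimension at least $\max\{2,m/2\}$, and affinely independent points $a_0,a_1,a_2$ in its relative interior. By the Hahn–Banach theorem there is a Lipschitz affine map $\Lambda:Y\to\mathbb R^2$ with

$$\Lambda a_1=e_1,\qquad\Lambda a_2=e_2,\qquad\Lambda a_0=-e_1-e_2.$$

Let $H_0,H_i,G_i$ $(i=1,2)$ be the open discs of radius $1/20$ centered at $0,\ -e_i/4,\ e_i$, respectively. The segments $[-e_1/4,-e_2/4]$, $[e_1,-e_2/4]$ and $[e_2,-e_1/4]$ are at distance more than $1/10$ from $0$. Hence

$$H_0\ \text{ misses each of }\ \operatorname{co}(H_1\cup H_2),\quad\operatorname{co}(G_1\cup H_2),\quad\operatorname{co}(G_2\cup H_1).\tag{5.3}$$

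The points $0,-e_1/4,-e_2/4$ are interior to $\Lambda\operatorname{co}\{a_0,a_1,a_2\}$. We can therefore fix $\tau>0$ and $0<r<1/140$ with the following property.

(∗) If $v_i\in[a_i]_{2\tau}$ for $i=1,2$ and $|\xi|\le6r$, then $\Lambda v_i\in G_i$. Moreover, $\xi$ and $\frac54\xi-\frac14\Lambda v_i$ lie in the nondegenerate triangle $\Lambda\operatorname{co}\{a_0,v_1,v_2\}$, and the latter point is within $1/40$ of $-e_i/4$.

Put $\gamma(t)=tre_1$ for $0\le t\le6$, and

$$I_1=[1,3]\cup[4,6],\qquad I_2=[0,2]\cup[3,5].$$

Let $N_i\subset H_0$ be the closed $r/4$-neighborhood of $\gamma(I_i)$ in the plane. Define

$$p=c_3-c_0-c_6,\qquad c_t(\xi)=\max\{0,\,1-2|\xi-\gamma(t)|/r\}.$$

Each $N_i$ has two components, with $p\ge0$ on one and $p\le0$ on the other.

Choose continuous functions $\varphi,\varphi_i:\mathbb R^2\to[0,1]$ such that $\varphi=1$ on $N_1\cup N_2$, $\varphi=0$ outside $H_0$, $\varphi_i=1$ on $\gamma(I_i)$, and $\varphi_i=0$ outside $N_i$. Put $\beta_i=2\varphi+2\varphi_i$ and

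$$P(w)=\{p(\Lambda y),\ \beta_1(\Lambda y),\ -\beta_2(\Lambda y)\}.$$

Let $(x,v,z)\notin Q$ exactly when

$$(\Lambda v\in H_1\text{ and }z>3)\qquad\text{or}\qquad(\Lambda v\in H_2\text{ and }z<-3).$$

If $\Lambda y\notin H_0$, then $P(w)=\{0\}$ and $B_q(w)=\emptyset$. Together with (5.3), this gives $q\in\mathcal M$ and $w_1,w_2\in F(q)$.

*Neither singleton is essential.* Inside $[a_1]_{\tau/2}$ choose a closed neighborhood $V$ of $a_1$ and a nonempty open convex subset $O$ of $Y$ with $\overline O\cap V=\emptyset$. Take a continuous $\omega:Y\to[-1,1]$, equal to $0$ on $V$ and to $1$ on $\overline O$. Require also that $\omega=1$ over the component of $N_1$ where $p\ge0$, and $\omega=-1$ over the other component.

For $0<\varepsilon<1/2$, replace $P(w)$ by $P_\varepsilon(w)=P(w)+\varepsilon\omega(y)$, and delete $X\times O\times(-\varepsilon,\varepsilon)$ from $Q$. The new data are within $2\varepsilon$ of $q$. Each new value $B(w)$ is a union of some of the sets $O,\Lambda^{-1}H_1,\Lambda^{-1}H_2$, and $\Lambda^{-1}H_i$ can occur only if $\Lambda y\in N_i$. There are three possibilities.

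- If $\Lambda y\in N_1$, then $P_\varepsilon(w)$ misses $(-\varepsilon,\varepsilon)$, so $\Lambda B(w)\subset H_1\cup H_2$.
- If $\Lambda y\in N_2\setminus N_1$, then $\Lambda B(w)\subset G_1\cup H_2$.
- Otherwise $B(w)\subset O$. If also $y\in O$, then $P_\varepsilon(w)=\{\varepsilon\}$ and $B(w)=\emptyset$.

By (5.3) and the convexity of $O$, the new problem belongs to $\mathcal M$. It has no solution in $X\times V$, because $O\subset B(w)\cap T(w)$ there. The argument for $w_2$ is the same with the indices exchanged.

*The pair is essential.* Otherwise, apply Lemma 5.2 with $\delta<\min\{1/4,\,1/(40\operatorname{Lip}\Lambda)\}$. Since $P(x,y_i)=\{0\}$, we have $|z_i|\le\delta$.

By (∗), there is an affine path $y(t)$ in $\operatorname{co}\{a_0,v_1,v_2\}$ with $\Lambda y(t)=\gamma(t)$. Since $\Lambda$ maps this triangle affinely onto a nondegenerate one, (∗) also shows that $b_i(t)=\frac54y(t)-\frac14v_i$ lies in it.

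Let $t\in I_i$. Then $\beta_i(\gamma(t))=4$, so (∗), the choice of $\delta$ and (2.2) give

$$b_i(t)\in B^\delta(x,y(t))\subset B_{q'}(x,y(t)).$$

As $y(t)=\frac45b_i(t)+\frac15v_i$, admissibility excludes $v_i$ from $B_{q'}(x,y(t))$. By (5.2),

$$z_i\notin P'(x,y(t))\qquad\text{for all }t\in I_i.\tag{5.4}$$

Along $\gamma$ we have $|p|\le1$ and $\beta_1,\beta_2\ge2$. Hence

$$\pi(t)=\min\big(P'(x,y(t))\cap[-\tfrac32,\tfrac32]\big)$$

is continuous and within $\delta$ of $p(\gamma(t))$. In particular, $\pi(0)$ and $\pi(6)$ lie below both $z_1$ and $z_2$, while $\pi(3)$ lies above both.

By (5.4), $\pi>z_1$ on $[1,3]$ and $\pi<z_1$ on $[4,6]$. Likewise, $\pi<z_2$ on $[0,2]$ and $\pi>z_2$ on $[3,5]$. Therefore

$$z_1<\pi(1)<z_2<\pi(4)<z_1,$$

which is impossible. □

**Theorem 5.2** *For nonempty compact convex subsets $X,Y,Z$ of normed spaces, the following are equivalent:*

(i) *every minimal essential set of every $q\in\mathcal M$ is connected;*

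(ii) *no $q\in\mathcal M$ has a minimal essential set of exactly two points;*

(iii) *condition* (D) *holds.*

*Proof* Clearly (i) implies (ii). Theorem 5.1 shows that (ii) implies (iii), and Theorem 4.2 shows that (iii) implies (i). □
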